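# The Limits of Long-Term Forecasting on an Invariant Kernel Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how accurately the law of an ergodic system can be forecast when a reproducing kernel Hilbert space is invariant under the deflated Koopman operator. This is the endpoint $\alpha=1$ of the usual regularity scale. Existing uniform-in-time guarantees cover it only for operators of finite rank, yet we show that $\alpha>1$ is impossible for the Gaussian kernel and a large class of Feller processes. We determine the minimax error at every horizon, up to logarithmic factors. If the operator has norm at most $a>1$ on the kernel space, the system mixes at rate $\rho$, and the covariance eigenvalues decay as $j^{-1/\beta}$, then the best uniform-in-time rate is $n^{-\kappa}$, where

$$\kappa=\frac{\theta}{2\min\{1,\theta+\beta\}},\qquad \theta=\frac{\log(1/\rho)}{\log(a/\rho)}.$$

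The exponent depends on the constants in the assumptions and can be arbitrarily small. Neither trajectory data nor knowledge of the invariant measure is enough to improve it.

## 1 INTRODUCTION

The equations that govern a dynamical system are often unknown, and its future has to be inferred from observed transitions. In long-term forecasting, one is given an initial distribution and predicts the law of the state at all later times. For a mixing system the distant future is easy to predict, since the law approaches equilibrium. The difficulty lies at intermediate times, when errors have compounded and the initial condition still matters.

Koopman operator regression [2] approaches this task by learning a linear operator on a reproducing kernel Hilbert space (RKHS). Its one-step error is well understood, for independent pairs [3, 4] and for trajectories [5]. Inzerilli, Kostic, Novelli, Lounici and Pontil [1] addressed all horizons with their deflate-learn-inflate (DLI) method. Their Theorem 2 bounds the maximum mean discrepancy (MMD), uniformly in time, by the one-step rate $n^{-\alpha/(2(\alpha+\beta))}$ when the regularity $\alpha$ exceeds one. Their Corollary 1 allows $\alpha=1$ for operators of finite rank.

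Our aim is to find what is achievable at $\alpha=1$ in general. Invariance is known to give parametric rates at fixed horizons in policy evaluation [6]. Exponents that balance mixing against exponential growth occur in off-policy evaluation [7, 8], where the growth comes from importance weights. Here the distribution shift stays bounded, and the growth is that of the RKHS norm. We know of no published lower bound for long horizons in this setting.

**Contributions.** (i) We show that $\alpha>1$ fails in a common setting, which includes the Ornstein–Uhlenbeck experiment of [1]. (ii) At $\alpha=1$ we prove upper and lower bounds that match up to logarithms at every horizon. In particular, the exponent of [1] is attainable at $\alpha=1$ exactly when $a\le\rho^{-\beta}$. (iii) We show that a polynomial slowdown persists with trajectory data, with a known invariant measure, for operators of logarithmic rank, and for reversible systems.

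**Paper Organization.** Sec. 2 formulates the problem. Sec. 3 describes a forecaster, and Sec. 4 shows that it is nearly optimal. Sec. 5 treats special classes of systems. Complete proofs are in the supplementary material.

**Notations.** We write $\mu(f)=\int f\,d\mu$, and $\lambda_j(\cdot)$ for eigenvalues in decreasing order. The letters $c,C$ denote positive constants that depend only on the parameters $a,\rho,\beta,b,M,Q$ introduced below.

## 2 DISTRIBUTION FORECASTING

**Background.** Let $P$ be a transition kernel on $\mathcal X$ with unique invariant law $\pi$. Its Koopman operator is $Af=Pf$ on $L^2_\pi$. With $Jf=f-\pi(f)$, the deflated operator is $\mathbf A=JA$. We wish to forecast $\mu_t=\mu_0P^t$, where $\mu_0=q_0\pi$. The data are $n$ independent pairs with $x_i\sim\pi$ and $y_i\sim P(x_i,\cdot)$, and an independent sample of size $n_0\ge n$ from $\mu_0$.

**Kernel Mean Embeddings.** Let $k$ be a measurable kernel with separable RKHS $\mathcal H$. Put $k_x=k(\cdot,x)$ and $k_\mu=\int k_x\,\mu(dx)$. Errors are measured in the MMD norm $\|\mu\|_{\mathcal H^*}=\|k_\mu\|$. Let $S:\mathcal H\to L^2_\pi$ be the injection, and set

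$$\mathbf S=JS,\qquad \mathbf C=\mathbf S^*\mathbf S,\qquad \mathbf T=\mathbf S^*\mathbf A\mathbf S.$$

**Assumptions.** Fix $a>1$, $\rho\in(0,1)$, $\beta\in(0,1]$, $b>0$, $M\ge1$ and $Q>1$. We use the hypotheses of [1] with explicit constants.

- **(BK)** $k(x,x)\le1$, and $S$ has dense range.
- **(RC\*)** $\mathbf T\mathbf T^*\preceq a^2\mathbf C^{1+\alpha}$.
- **(SD\*)** $\lambda_j(\mathbf C)\le bj^{-1/\beta}$ for all $j$.
- **(MX)** $\|\mathbf A^t\|\le M\rho^t$ for all $t\geq1$, and $\|q_0\|_{L^2_\pi}\le Q$.

By Douglas' lemma [17], (RC\*) means that $\mathbf T=\mathbf C^{(1+\alpha)/2}W$ with $\|W\|\le a$. Since $\mathbf S^*$ is injective on functions of mean zero, (RC\*) with $\alpha=1$ is equivalent to

$$\mathbf A\mathbf S=\mathbf SG\quad\text{for some }G:\mathcal H\to\mathcal H\text{ with }\|G\|\le a.\tag{1}$$

This says that $\mathcal H$ is invariant modulo constants. Often no more can be assumed.

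**Proposition 1.** *Let $\mathcal X=\mathbb R^d$ and let (BK) hold. Suppose that $\mathcal H\subset C_0(\mathbb R^d)$, that $P$ maps $C_0(\mathbb R^d)$ into itself, that $\pi$ has full support, and that $\mathbf A$ has spectral radius below one. Then (RC\*) fails for every $\alpha>1$ and every $a$.*

*Proof.* Otherwise $\mathbf A\mathbf S=\mathbf SG$ for the compact operator $G=\mathbf C^{(\alpha-1)/2}W$. For $h\in\mathcal H$, the function $Ph-Gh$ is $\pi$-a.e. constant and lies in $C_0$, so it is zero. Hence $\pi(Gh)=\pi(h)$, that is, $G^*k_\pi=k_\pi$. Moreover $k_\pi\neq0$, because $S$ has dense range.

By the Fredholm alternative, $Gh=h$ for some $h\ne0$. Then $\mathbf A\mathbf Sh=\mathbf Sh$, which forces $\mathbf Sh=0$. So $h$ is a constant in $C_0$, a contradiction. ∎

For deterministic systems, related non-compactness results appear in [16].

**Minimax Risk.** From now on $\alpha=1$. Taking the infimum over all forecasters and the supremum over all $(P,\mu_0)$ that satisfy the four assumptions, define

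$$\mathcal R_{n,t}(k)=\inf\sup\mathbb E\|\hat\mu_t-\mu_t\|_{\mathcal H^*},\qquad \mathcal R_n(k)=\inf\sup\mathbb E\sup_{t\ge1}\|\hat\mu_t-\mu_t\|_{\mathcal H^*}.$$

## 3 TRIM-LEARN-INFLATE FORECASTING

A step of the dynamics can multiply an MMD error by $a$, but it never increases a total variation error. It can therefore pay to discard a little mass in order to match the rest very accurately.

Fix a horizon $t$ and parameters $\gamma,\delta>0$. Split the pairs into $t$ blocks of size $m=\lfloor n/t\rfloor$. Let $\Phi(x)=(1,k_x)\in\mathbb R\oplus\mathcal H$, and let $\nu_0$ be the empirical measure of the initial sample. At step $j=1,\dots,t$, write $\nu_{j-1}=\sum_lv_l\delta_{x'_l}$ and let $(x_i,y_i)_{i\le m}$ be block $j$. Take the least-norm minimizer $(w,e)$ of the convex problem

$$\Psi_j=\min_{w,e}\ \Big(m\|w\|_2^2+\frac{\|r\|^2}{\gamma}\Big)^{1/2}+\frac{\|e\|_1}{t\delta},\qquad r=\sum_iw_i\Phi(x_i)-\sum_l(v_l-e_l)\Phi(x'_l).\tag{2}$$

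The forecaster has three components.

- **(T)** The masses $e_l$ are removed from the current forecast (trim).
- **(L)** The remainder is advanced to $\nu_j=\sum_iw_i\delta_{y_i}$ (learn).
- **(I)** After step $t$, the output is $\hat\mu_t=\nu_t+(1-\nu_t(\mathcal X))\hat\pi$, where $\hat\pi$ is the empirical measure of all outputs (inflate).

The forecast has total mass one, as in DLI. With $e=0$, step (2) is ridge regression with the kernel $1+k$, a form of kernel mean matching [14]. Trimming plays the role that clipping plays in mis-specified regression [12], where thresholds similar to our $\theta+\beta=1$ are familiar [13].

## 4 MINIMAX FORECASTING BOUNDS

The error at horizon $t$ is governed by

$$\varepsilon_{n,t}=\min\Big\{\frac{a^t}{\sqrt n},\ \Big(\frac{a^{\beta t}}{\sqrt n}\Big)^{\frac1{1+\beta}},\ \rho^t\Big\}.\tag{3}$$

Let $\theta$ and $\kappa$ be as in the abstract, so that $\kappa<1/2$. The first two terms of (3) meet the third at the values $n^{-\theta/2}$ and $n^{-\theta/(2(\theta+\beta))}$, respectively. Hence (3) grows geometrically until $t_*=\kappa\log n/\log(1/\rho)$, where it equals $n^{-\kappa}$, and then decays geometrically. In particular,

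$$\varepsilon_{n,\lceil t_*\rceil}\ge\rho\,n^{-\kappa},\qquad \sum_{t\ge1}\varepsilon_{n,t}\le Cn^{-\kappa}.\tag{4}$$

**Theorem 1.** *For every kernel $k$, all $n\ge C$ and all $t\ge1$,*

$$\mathcal R_{n,t}(k)\le C\big(n^{-1/2}+\varepsilon_{n,t}\log^4n\big),\qquad \mathcal R_n(k)\le Cn^{-\kappa}\log^4n.$$

*The bounds are attained by returning $\hat\pi$ when $\varepsilon_{n,t}=\rho^t$, and by using Sec. 3 otherwise.*

For the converse, let $k^\circ$ be a diagonal kernel on a countable set whose diagonal entries are the rationals in $(0,1]$, each occurring infinitely often.

**Theorem 2.** *For all $n,t\ge1$,*

$$\mathcal R_{n,t}(k^\circ)\ge c\big(n^{-1/2}+t^{-3/2}\varepsilon_{n,t}\big).$$

*This holds even if $\mu_0$ is known, and even if the pairs are replaced by independent stationary trajectories of any prescribed lengths with $n$ transitions in total. If $\theta+\beta\ge1$ and $b\ge b_0(a,\rho,\beta)$, it also holds for the Gaussian kernel on $\mathbb R$, with any bandwidth.*

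*Proof Sketch.* We build a tower of $t+1$ levels, down which the chain carries a sign. The top level contains about $n\varepsilon^2$ rare sites of mass about $1/n$, each of which may flip the sign. An $L^2$ density can place mass about $\varepsilon$ on these sites, so their average flip changes $\mu_t$ by about $\varepsilon$. Matching moments hides this average from the data. Assumptions (BK), (SD\*) and (MX) limit $\varepsilon$ by the three terms of (3), in that order. See App. B.2. ∎

Combining the two theorems with (4) gives our main conclusion.

**Corollary 1.** *For $n\ge C$,*

$$c\,n^{-\kappa}\log^{-3/2}n\ \le\ \sup_k\mathcal R_n(k)\ \le\ C\,n^{-\kappa}\log^4n.$$

At $\alpha=1$, the exponent in [1] reads $1/(2(1+\beta))$. Our $\kappa$ is larger when $a<\rho^{-\beta}$ and smaller when $a>\rho^{-\beta}$, and it tends to zero as $a\to\infty$. For example, $\rho=\beta=1/2$ and $a=8$ give $\kappa=1/6$ instead of $1/3$. Every fixed horizon can still be forecast at a nearly parametric rate, so the loss comes entirely from horizons that grow with $n$.

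DLI is built around the invariant measure, so one may hope that knowing $\pi$ would help. It leaves the exponent unchanged.

**Theorem 3.** *For $k=k^\circ$, $n\ge C$ and independent pairs, the uniform-in-time minimax risk is at least $n^{-\kappa}e^{-C\sqrt{\log n}}$, even if both $\pi$ and $\mu_0$ are known.*

The two kinds of extra information do help when combined. Given a trajectory and the density $q_0$, the average of $q_0(X_i)k_{X_{i+t}}$ is unbiased for $k_{\mu_t}$. By (MX), its variance is $O(t/n)$ for $t\le n/2$.

## 5 EXAMPLES

**Ornstein–Uhlenbeck model.** Sample the one-dimensional process at a fixed lag, with autocorrelation $\rho$, and use a Gaussian kernel. Proposition 1 rules out $\alpha>1$, and $\mathbf A$ has infinite rank. Thus neither learning rate of [1] covers this example.

On the other hand, (1) holds with $a=\rho^{-1/2}$ by [15, Theorem 2.1], and $\|\mathbf A\|=\rho$, so $\theta=2/3$. The covariance eigenvalues decay geometrically, so every $\beta>0$ is admissible. For $q_0\in L^2_\pi$, Theorem 1 gives the uniform-in-time rate $n^{-1/2+\epsilon}$ for every $\epsilon>0$.

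**Structured systems.** The next result shows that three natural restrictions do not remove the obstruction.

**Proposition 2.** *Let $k=k^\circ$ and let the data be independent pairs.*

1. *Theorem 2 holds among systems with $\operatorname{rank}\mathbf A\le2t$.*
2. *Let $a\ge2$ and $n\ge C$. Among reversible systems, the uniform-in-time risk is at least $cn^{-\kappa'}\log^{-3/2}n$, where $\kappa'=\kappa\log(2/\rho)/\log(1/\rho)$.*
3. *Let $a'>a$. There is $c'>0$, independent of $\alpha>1$, such that for $C\le n\le e^{c'/(\alpha-1)}$ the lower bound of Corollary 1 holds among systems that satisfy (RC\*) with exponent $\alpha$ and constant $a'$.*

By part 1, rank $O(\log n)$ already produces the full slowdown. Moreover, any root-$n$ bound that is uniform over rank-$r$ systems needs a constant exponential in $r$. In part 2, $\kappa'\to0$ as $a\to\infty$, although $A$ is self-adjoint. By part 3, if the constant in (RC\*) exceeds $\rho^{-\beta}$, then either the constant or the minimal sample size in [1, Theorem 2] must grow exponentially in $1/(\alpha-1)$.

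## 6 CONCLUSIONS

We have determined how well the law of a geometrically mixing system can be forecast on an invariant RKHS. The optimal error rises until a horizon of order $\log n$ and then falls, and its peak is set by the competition between expansion and mixing. The bounds are sharp for the stated assumptions, although a particular kernel may allow better rates. We leave open the exact logarithmic factors, adaptation to unknown parameters, and the exact exponent for reversible systems.

# Supplementary material

Appendix A collects the tools, and Appendix B proves the results of Secs. 4 and 5.

## A Background

### A.1 Two standard facts

**Covariance concentration** ([18, Lemma 1], [19, Theorem 1.1]). There is an absolute constant $c_0\in(0,1)$ with the following property. Let $m\ge3$, and let $\psi_1,\dots,\psi_m$ be i.i.d. in a separable Hilbert space, with $\|\psi_i\|^2\le K$ and $\mathbb E\,\psi_i\otimes\psi_i\preceq I$. Then for $\eta\in(0,1)$,

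$$\mathbb P\Big(\Big\|\frac1m\sum_i\psi_i\otimes\psi_i-\mathbb E\,\psi_1\otimes\psi_1\Big\|>\eta\Big)\le4m^2e^{-c_0m\eta^2/K}.\tag{5}$$

**Le Cam's bound.** If two laws $\mathbb P_\pm$ of the data have total variation distance at most $d$, then every real statistic $\hat Z$ and every $z>0$ satisfy

$$\tfrac12\big(\mathbb E_+|\hat Z-z|+\mathbb E_-|\hat Z+z|\big)\ge z(1-d).\tag{6}$$

### A.2 Removing points of high leverage

For $\Omega\subset\mathcal X$, let $\Sigma_\Omega=\int_\Omega\Phi\otimes\Phi\,d\pi$. The next lemma is a population version of the coherence-reducing reweighting of [11].

**Lemma 1.** *For $K>0$ and $\gamma\in(0,1]$, there is a measurable set $\Omega$ with $\pi(\Omega^c)\le C_1\gamma^{-\beta}/K$ and*

$$\|(\Sigma_\Omega+\gamma I)^{-1/2}\Phi(x)\|^2\le K\quad\text{for all }x\in\Omega.$$

*Here $C_1\ge1$ depends only on $b$ and $\beta$. If $\gamma\ge2/K$, one can take $\Omega=\mathcal X$.*

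*Proof.* The last claim follows from $\|\Phi\|^2\le2$. In general, put $\Omega_0=\mathcal X$ and

$$\Omega_{l+1}=\{x\in\Omega_l:\|(\Sigma_{\Omega_l}+\gamma I)^{-1/2}\Phi(x)\|^2\le K\},\qquad \Omega=\bigcap_l\Omega_l.$$

Since $\Sigma_{\Omega_l}\to\Sigma_\Omega$ in trace norm, the bound on $\Omega$ follows by passing to the limit.

Let $\Gamma_l=\log\det(I+\Sigma_{\Omega_l}/\gamma)\ge0$. Concavity of $\log\det$ gives

$$\Gamma_l-\Gamma_{l+1}\ge\operatorname{tr}\big[(\Sigma_{\Omega_l}+\gamma I)^{-1}\Sigma_{\Omega_l\setminus\Omega_{l+1}}\big]\ge K\,\pi(\Omega_l\setminus\Omega_{l+1}).$$

Summing over $l$ yields $\pi(\Omega^c)\le\Gamma_0/K$.

The operator $\Sigma_{\mathcal X}$ has trace at most 2, so $\Gamma_0\le2/\gamma$, which settles $\beta=1$. It is also a positive rank-one perturbation of $0\oplus\mathbf C$. For $\beta<1$, interlacing therefore gives

$$\Gamma_0\le\log(1+2/\gamma)+\int_0^\infty\log(1+bs^{-1/\beta}/\gamma)\,ds\le C_1\gamma^{-\beta}.\qquad∎$$

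### A.3 Towers

Put $\pi_j=(1-\rho^2)\rho^{2j}$. Fix an integer $W_0\ge a^4/(a^2-1)^2$, and let $W_{j+1}$ be the largest integer strictly below $a^2W_j-W_0\pi_j$. Then

$$\frac{W_j}{a^{2j}}\ge W_0-\sum_{i\ge0}\frac{W_0\pi_i+1}{a^{2i+2}}\ge W_0(1-a^{-2})-\frac1{a^2-1}\ge1.$$

Thus $a^{2j}\le W_j\le W_0a^{2j}$. We only use heights $t$ with $W_0\le(1-\rho^2)a^{2t}$.

A *tower of height $t$* has disjoint levels $\mathcal X_j=I_j\times\{\pm1\}$ for $0\le j\le t$. The elements of the finite set $I_j$ are *sites*, and the second coordinate is the *sign*. The tower also carries the following objects, all symmetric under reversal of the sign:

- strictly positive probability measures $u_j$ on $\mathcal X_j$;
- a strictly positive probability measure $\tilde u\le a\,u_t$ on $\mathcal X_t$;
- transition kernels $P_j$ from $\mathcal X_j$ to $\mathcal X_{j-1}$, with $u_jP_j=u_{j-1}$ and $\tilde uP_t=u_{t-1}$.

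Define

$$\pi=\sum_{j<t}\pi_ju_j+\rho^{2t}\tilde u,\qquad \mathsf W=\sum_{j\le t}W_ju_j.$$

The chain moves as follows.

- From level $0$, or from outside the tower, it draws a fresh state from $\pi$.
- From a level $0<j<t$, it applies $P_j$.
- From level $t$, it applies $P_t$ with probability $1-\rho^2$, and otherwise draws a fresh state from $\tilde u$.

The level itself follows a reversed winning-streak chain [20].

**Lemma 2.** *The law $\pi$ is the unique invariant law, and $\|\mathbf A\|\le\rho$. There is $a_t<a$, depending only on $a,\rho,t$, such that $\mathsf W((Pf)^2)\le a_t^2\,\mathsf W(f^2)$ for all $f$.*

*Proof.* Checking level by level, $P$ sends the restriction of $\pi$ to levels $1,\dots,t$ to $\rho^2\pi$. Level $0$ contributes $(1-\rho^2)\pi$, so $\pi$ is invariant. It is unique because the tower is irreducible and is entered in one step.

If $\pi(f)=0$, then $Pf=0$ on level $0$. By Jensen's inequality,

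$$\pi((Pf)^2)\le\int_{\mathcal X\setminus\mathcal X_0}P(f^2)\,d\pi=\rho^2\pi(f^2).$$

On a level $j<t$ we have $\mathsf WP\le(W_{j+1}+W_0\pi_j)u_j$, and $W_{j+1}+W_0\pi_j<a^2W_j$. On level $t$ we have $\mathsf WP=(W_0\rho^{2t}+\rho^2W_t)\tilde u\le aW_tu_t$. Hence $\mathsf WP\le a_t^2\mathsf W$ for some $a_t<a$, and Jensen's inequality finishes the proof. ∎

**Choice of kernel.** For a function $f$ on the tower, let $\|f\|_k$ be the least RKHS norm of an interpolant. Our kernels are strictly positive definite, so interpolants exist and $S$ is onto. If $\|Pf\|_k\le a\|f\|_k$ for all $f$, then (1) holds with $Gh$ the least-norm interpolant of $Ph$.

Suppose that the masses $\mathsf W(x)$ are rational and at least a rational $c_1>0$. We can then place the tower in the domain of $k^\circ$ so that $k^\circ(x,x)=c_1/\mathsf W(x)$. This gives $\|f\|_k^2=\mathsf W(f^2)/c_1$, so (1) follows from Lemma 2. Moreover, $\mathbf C\preceq S^*S$, and the nonzero eigenvalues of $S^*S$ are

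$$c_1\,\pi(x)/\mathsf W(x),\qquad x\text{ in the tower}.\tag{7}$$

**Reading the sign.** Let $h$ be the least-norm function that equals the sign on level $0$ and vanishes on the other levels. For $k^\circ$ we have $\|h\|^2=W_0/c_1$. Let $\pi_-$ be $\pi$ conditioned on the levels below $t$. We use initial laws

$$\mu_0=(1-\tau)\pi_-+\tau\xi,$$

where $\xi$ is a probability measure on level $t$. By sign symmetry, $\pi_-P^t(h)=0$. A path from level $t$ is on level $0$ at time $t$ only if it descends at every step. Therefore

$$\mu_t(h)=\tau(1-\rho^2)\,(\xi P_t\cdots P_1)(h),\qquad \|q_0\|^2\le\frac1{1-\rho^{2t}}+\tau^2\Big\|\frac{d\xi}{d\pi}\Big\|^2.\tag{8}$$

Finally, $|\hat\mu_t(h)-\mu_t(h)|\le\|h\|\,\|\hat\mu_t-\mu_t\|_{\mathcal H^*}$. So it suffices to bound from below the error in estimating $\mu_t(h)$.

## B Proofs of Main Results

### B.1 Proof of Theorem 1

Since $k_{\mu_t}-k_\pi=S^*(\mathbf A^*)^tq_0$, we have

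$$\|\hat\pi-\mu_t\|_{\mathcal H^*}\le\|\hat\pi-\pi\|_{\mathcal H^*}+MQ\rho^t,\qquad \mathbb E\|\hat\pi-\pi\|_{\mathcal H^*}\le n^{-1/2}.\tag{9}$$

This handles all times with $\varepsilon_{n,t}=\rho^t$ simultaneously. At the other times $\rho^t\ge n^{-1/2}$, so $t\le C\log n$. Fix such a time, and set

$$\eta=\frac1{2t},\qquad K=\frac{c_0m\eta^2}{\log(8n^3)}.$$

For $n\geq C$ we have $2\le K\le n$ and $1/K\le Ct^3\log n/n$. Choose the parameters as follows.

- If the first term of (3) is smallest, take $\gamma=2/K$ and $\delta^2=1/n$.
- Otherwise, take $\gamma=(na^{2t})^{-1/(1+\beta)}$ and $\delta^2=C_1\gamma^{-\beta}/K$.

In both cases Lemma 1 provides a set $\Omega$ with $\max\{\pi(\Omega^c),1/n\}\le\delta^2$. This set is used only in the analysis.

**Step 1: the values $\Psi_j$ stay bounded.** Let $\Lambda=\Sigma_\Omega+\gamma I$ and $\psi=1_\Omega\Lambda^{-1/2}\Phi$. Call a list of $m$ points *regular* if the empirical mean of $\psi\otimes\psi$ is within $\eta$ of its mean under $\pi$. By (5), the inputs of a block are irregular with probability at most $1/(2n)$. The same holds for its outputs.

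With $\hat\Sigma=m^{-1}\sum_i\Phi(x_i)\otimes\Phi(x_i)$, the ridge identity reads

$$\min_w\Big\{m\|w\|_2^2+\gamma^{-1}\Big\|\sum_iw_i\Phi(x_i)-g\Big\|^2\Big\}=\langle g,(\hat\Sigma+\gamma I)^{-1}g\rangle.$$

Regular inputs satisfy $\hat\Sigma+\gamma I\succeq(1-\eta)\Lambda$. In that case, the choice $e_l=v_l1\{x'_l\notin\Omega\}$ in (2) gives

$$\Psi_j\le\frac{\|\sum_lv_l\psi(x'_l)\|}{\sqrt{1-\eta}}+\frac1{t\delta}\sum_{l:\,x'_l\notin\Omega}|v_l|.\tag{10}$$

In every case, the choice $w=0$, $e=v$ gives $\Psi_j\le\|v\|_1/(t\delta)$.

Let $j\ge2$. The points $x'_l$ are then the outputs of block $j-1$, and $\|v\|_1\le\sqrt m\|v\|_2\le\Psi_{j-1}$. If these points are regular, then $\|\sum_lv_l\psi(x'_l)\|\le\sqrt{(1+\eta)m}\,\|v\|_2$. Let $f_j$ be the fraction of them outside $\Omega$. Let $E_j$ be the event that they, or the inputs of block $j$, are irregular. By Cauchy–Schwarz, $\Psi_j\le Z_j\Psi_{j-1}$, where

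$$Z_j=\sqrt{\frac{1+\eta}{1-\eta}}+\frac{\sqrt{f_j}+1_{E_j}}{t\delta},\qquad \|Z_j\|_{L^2}\le1+\frac3t.$$

For $j=1$, put $Z_1=\Psi_1$. Since $\pi(\psi\otimes\psi)\preceq I$, we have $\|\mu_0(\psi)\|\le Q$. The variance of $\nu_0(\psi)$ is at most $K/n_0\le1$. Also,

$$\|\nu_0(\Omega^c)\|_{L^2}\le Q\sqrt{\pi(\Omega^c)}+n_0^{-1/2}\le(Q+1)\delta.$$

Using (10) on regular inputs and $\|v\|_1=1$ otherwise, we get $\|Z_1\|_{L^2}\le6Q$.

Regard the initial sample as block $0$. Then $Z_j$ depends only on blocks $j-1$ and $j$. So the odd-indexed $Z_j$ are independent, and so are the even-indexed ones. Cauchy–Schwarz between the two products gives

$$\mathbb E\Psi_j\le\prod_{i\le j}\|Z_i\|_{L^2}\le6e^3Q,\qquad j\le t.\tag{11}$$

**Step 2: propagation of errors.** Let $F_s(x)=\int k_y\,P^s(x,dy)$, so that $\|F_s(x)\|\le1$. Iterating (1) and using separability, for $\pi$-a.e. $x$ we have

$$F_s(x)=k_\pi+(G^*)^s(k_x-k_\pi)=B_s\Phi(x),$$

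where $B_s$ is linear and $\|B_s\|\le3a^s$. Since $\mu_0\ll\pi$, this identity holds almost surely at all sample points. Now

$$k_{\nu_t}-k_{\mu_t}=(\nu_0-\mu_0)(F_t)+\sum_{j=1}^t\big[\nu_j(F_{t-j})-\nu_{j-1}(F_{t-j+1})\big].$$

The first term has expected norm at most $n^{-1/2}$. With $s=t-j$, the $j$-th bracket equals

$$\sum_iw_i\big[F_s(y_i)-F_{s+1}(x_i)\big]+B_{s+1}r-\sum_le_lF_{s+1}(x'_l).$$

Condition on the earlier blocks and on the inputs of block $j$, which together determine $w$ and $\Psi_j$. The first sum then has independent centered terms, so its expected norm is at most $\|w\|_2\le\Psi_j/\sqrt m$. The other two terms have norms at most $3a^t\sqrt\gamma\,\Psi_j$ and $t\delta\,\Psi_j$.

The first coordinate of $r$ shows that step $j$ changes the total mass by at most $(\sqrt\gamma+t\delta)\Psi_j$. This bounds the cost of inflation. By (11),

$$\mathbb E\|\hat\mu_t-\mu_t\|_{\mathcal H^*}\le Ct\big(m^{-1/2}+a^t\sqrt\gamma+t\delta\big).$$

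**Step 3: conclusion.** For the first choice of parameters, $a^t\sqrt\gamma\le Ct^{3/2}\sqrt{\log n}\,\varepsilon_{n,t}$ and $\delta\le\varepsilon_{n,t}$. For the second, $a^t\sqrt\gamma=\sqrt{\gamma^{-\beta}/n}=\varepsilon_{n,t}$, so $\delta\le Ct^{3/2}\sqrt{\log n}\,\varepsilon_{n,t}$. In both cases $\varepsilon_{n,t}\geq n^{-1/2}$, and the error is at most

$$Ct^{7/2}\sqrt{\log n}\ \varepsilon_{n,t}\le C\varepsilon_{n,t}\log^4n.$$

For the uniform bound, sum this over the times treated by Sec. 3 using (4), and apply (9) to the remaining times. ∎

### B.2 Proof of Theorem 2

The data contain at most $2n$ states, each with law $\pi$.

**Step 1: the term $n^{-1/2}$.** Take two fixed states with $k(x,x)\le b$. Let $\mu_0$ be uniform on them, and let $P(x,\cdot)=\pi=(\frac{1+s}2,\frac{1-s}2)$, where $s=\pm c/\sqrt n$. Then $\mathbf A=0$, and all assumptions hold for small $c$. By Pinsker's inequality, the two data laws are at distance at most $1/2$. Since $\mu_t=\pi$, (6) gives risk at least $cn^{-1/2}$.

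Write $\varepsilon=\varepsilon_{n,t}$. We may now assume that $n\varepsilon^2$ exceeds a large constant, since otherwise Step 1 proves the theorem. As $a^{2t}\ge n\varepsilon^2$, the height $t$ is then also large.

**Step 2: a family of towers.** The top level consists of $N$ *rare* sites and some *common* sites. The measure $u_t$ spreads mass $\varphi$ evenly over the rare sites, and mass $1-\varphi$ evenly over the common ones. The other $u_j$ are uniform. With $\varphi_0=1-1/a$, Step 3 will choose the sizes so that

$$\varphi_0/2\le\varphi\le\varphi_0,\qquad \varphi n\varepsilon^2\le N\le Ca^{2t}.\tag{12}$$

Put $L=\lceil\log_2(20N)\rceil\le Ct$ and $\chi=\varphi\varepsilon^2\rho^{-2t}/20$. The third term of (3) gives $\chi\le\varphi$.

Each rare site $i$ has two unknown parameters, $p_i\in[L^{-2},1]$ and $\omega_i\in\{\pm1\}$. Define $\tilde u$ by the following procedure. With probability $\chi$, *propose* a uniform rare site $i$, and accept it with probability $p_i$. If there is no proposal, or if it is rejected, choose a uniform common site. The sign is fair. Since $\chi\le\varphi$ and $a(1-\varphi)\ge1$, we have $\tilde u\le au_t$.

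The kernel $P_j$ moves to a uniform site of level $j-1$ and keeps the sign, except that leaving rare site $i$ multiplies the sign by $\omega_i$. This defines a tower.

Let $\xi$ be uniform on the rare states with sign $+1$. Such a state has $\pi$-mass $\varphi\varepsilon^2p_i/(40N)$, so $\|d\xi/d\pi\|^2\le40L^2/(\varphi\varepsilon^2)$. Take $\tau=c\varepsilon/L$. As $Q>1$ and $t$ is large, (8) gives $\|q_0\|\le Q$ and

$$\mu_t(h)=\tau(1-\rho^2)\,\bar\omega,\qquad \bar\omega=\frac1N\sum_i\omega_i.\tag{13}$$

The law $\mu_0$ does not depend on $(p,\omega)$.

**Step 3: the kernel assumptions.**

*The kernel $k^\circ$.* Use one site on each level below $t$, one common site, $N=\lceil n\varepsilon^2\rceil$, and a fixed rational $\varphi\in[\varphi_0/2,\varphi_0]$. The first term of (3) gives $N\le2a^{2t}$. Hence (12) holds and $\mathsf W(x)\ge c$ throughout the tower, so the placement of App. A.3 is available.

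The two non-rare states of level $j$ satisfy $\pi(x)/\mathsf W(x)\le a(\rho/a)^{2j}$. By the second term of (3), the $2N$ rare states satisfy

$$\pi(x)/\mathsf W(x)\le\varepsilon^2a^{-2t}\le(n\varepsilon^2)^{-1/\beta}\le(2/N)^{1/\beta}.$$

So for every $s>0$, at most $C(c_1/s)^\beta$ of the numbers (7) exceed $s$. Choosing $c_1$ small gives (SD\*).

*The Gaussian kernel.* Use $W_j$ sites on level $j$, with $N=\lfloor\varphi_0W_t\rfloor$ and $\varphi=N/W_t$. Then (12) holds, and $\mathsf W$ is half the counting measure.

Place the states so far apart in $\mathbb R$ that their Gram matrix lies between $(1-s)I$ and $(1+s)I$, where $s\le1/2$ satisfies $(1+s)a_t^2\le(1-s)a^2$. Lemma 2 gives $\|Pf\|_k\le a\|f\|_k$. Also $\|h\|^2\le4W_0$.

The ordered eigenvalues of $S^*S$ are at most twice the ordered masses $\pi(x)$. The condition $\theta+\beta\ge1$ means $(a/\rho)^\beta\ge a$, so on level $j$

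$$\pi(x)\le a(\rho/a)^{2j}\le a\cdot a^{-2j/\beta}.$$

Levels $0,\dots,j$ contain at most $Ca^{2j}$ states. Hence (SD\*) holds for $b\ge b_0(a,\rho,\beta)$, where we take $b_0\geq1$.

**Step 4: two priors.** We match moments, as in [9] and, for a closely related missing-data functional, [10]. Let $Y$ take the values $1\le|y|\le L$ with probabilities proportional to $\binom{2L}{L+y}$. For $\sigma=\pm1$, draw the $(p_i,\omega_i)$ as independent copies of

$$p=Y^2/L^2,\qquad \omega=\sigma(-1)^{Y+1}.$$

The finite difference $\sum_{|y|\le L}(-1)^y\binom{2L}{L+y}f(y)$ vanishes for every polynomial $f$ of degree below $2L$. Consequently,

$$\mathbb E_\sigma[\omega p^\ell]=0\quad(1\le\ell<L),\qquad \mathbb E_\sigma\omega=\sigma z,\qquad z=\frac{\binom{2L}L}{4^L-\binom{2L}L}\ge\frac1{2\sqrt L}.\tag{14}$$

**Step 5: the priors are hard to distinguish.** Every visit to the top level is a fresh draw from $\tilde u$. Reveal to the forecaster all visited levels, all proposals, all acceptance decisions, and $\omega_i$ for each site accepted at least once. The data can be simulated from this information without knowing anything else about $(p,\omega)$.

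The joint law of the levels and proposals does not depend on $(p,\omega)$. The number $V$ of proposals satisfies $\mathbb EV\le2n\rho^{2t}\chi\le N/10$, so $\mathbb P(V>N)\le1/10$. Given $V\le N$, the probability that some site is proposed at least $L$ times is at most

$$N\binom NLN^{-L}\le N/L!\le1/10.$$

Now condition on levels and proposals for which every site is proposed fewer than $L$ times. The observations at different sites are independent. Consider a site with $d<L$ proposals. The probability of no acceptance is $\mathbb E(1-p)^d$. A given pattern with $\ell\ge1$ acceptances and revealed flip $s$ has probability

$$\mathbb E_\sigma\big[p^\ell(1-p)^{d-\ell}(1+s\omega)/2\big].$$

By (14), neither probability depends on $\sigma$. The two mixture laws of the data are therefore at distance at most $1/5$.

We also have $\mathbb E_\sigma|\bar\omega-\sigma z|\le N^{-1/2}$. By (6), every estimator of $\bar\omega$ has average error at least $4z/5-N^{-1/2}$, which exceeds $z/2$ because $N$ is large. By (13), the risk is at least

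$$c\tau z\ge c\,\varepsilon L^{-3/2}\ge c\,\varepsilon\,t^{-3/2}.\qquad∎$$

### B.3 Proof of Theorem 3

When $\pi$ is known, we hide the sign in a product along the paths of a tree.

Let $D=\min\{a^2,(a/\rho)^{2\beta}\}>1$, so that $\kappa=\log(1/\rho)/\log(D/\rho^2)$. Let $t_0$ be the least integer with $8n(\rho^2/D)^{t_0}\le1$. Put $L=\lceil\sqrt{2t_0}\rceil+1$ and $t=t_0+L$.

Take $I_j=\mathbb Z/N_j\mathbb Z$ with $N_j=2^{\lfloor j\log_2D\rfloor}\in[D^j/2,D^j]$. Let each $u_j$ be uniform, and let $\tilde u=u_t$. Reduction modulo $N_{j-1}$ assigns a parent to each site of level $j$, so the sites form a tree rooted at level $0$. On level $j$,

$$\mathsf W(x)\ge\tfrac12,\qquad \pi(x)/\mathsf W(x)\le(\rho/a)^{2j}\le D^{-j/\beta}.$$

Levels $0,\dots,j$ contain at most $CD^j$ states. By (7), (SD\*) holds for small $c_1$.

Give the root the label $\zeta=1$, every top site the label $\zeta=\sigma$, and all other sites independent fair labels $\zeta\in\{\pm1\}$. The kernel $P_j$ moves from a site to its parent and multiplies the sign by the product of their labels. Let $\xi$ be $u_t$ conditioned on sign $+1$, so that $\|d\xi/d\pi\|^2=2\rho^{-2t}$. Take $\tau=c\rho^t$.

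Neither $\pi$ nor $\mu_0$ depends on the labels. The product of the labels telescopes along a descent, so (8) gives $\|q_0\|\le Q$ and $\mu_t(h)=\tau(1-\rho^2)\sigma$.

Condition on the inputs $x_i$, whose law does not depend on the labels. Call the edge from a site to its parent *seen* if some input lies at that site. The outputs depend on the labels only through the products on seen edges.

Let $U$ be the set of sites joined to the top level by seen edges, including the top sites themselves. Suppose that the root is not in $U$. Negating the labels on $U$ then preserves every seen product, and it exchanges the priors for $\sigma=1$ and $\sigma=-1$. In this case the two conditional data laws coincide.

If the root is in $U$, then the whole ancestral path of some top site is seen. A site on level $t_0+l$ has mass at most $2(\rho^2/D)^{t_0+l}\le D^{-l}/(4n)$. Distinct sites require distinct inputs. A union bound over top sites and input indices therefore gives

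$$\mathbb P(\text{root}\in U)\le D^{t_0+L}\prod_{l=1}^L\frac{D^{-l}}4\le\frac14D^{t_0-L(L-1)/2}\le\frac14.$$

By (6), the risk is at least $c\rho^{t_0+L}\ge n^{-\kappa}e^{-C\sqrt{\log n}}$. ∎

### B.4 Proof of Proposition 2

We use the towers of App. B.2 for $k^\circ$. In parts 2 and 3 we take $t=\lceil t_*\rceil$, so that $n\varepsilon_{n,t}^2\to\infty$.

**Part 1.** The transition matrix has one distinct row on level $0$, and at most two on each other level. Thus $\operatorname{rank}A\le2t+1$ and $\operatorname{rank}\mathbf A\le2t$. The two-state systems have $\mathbf A=0$.

**Part 2.** Let $P^*$ be the time reversal on the tower, and replace $P$ by $\bar P=(P+P^*)/2$. This chain is reversible, and its deflated operator has norm at most $\rho$.

For $x\in\mathcal X_0$ we have $P^*(y,x)=\pi(x)$. Hence $P^*f=\pi(f1_{\mathcal X_0})+Hf$, where $H(y,x)=P^*(y,x)1\{x\notin\mathcal X_0\}$. The kernel $H$ is substochastic and never lowers the level. From $P^*(y,x)=\pi(x)P(x,y)/\pi(y)$ we obtain

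$$\mathsf WH=\rho^2\sum_{0<j<t}W_{j-1}u_j+\rho^2(W_{t-1}+W_t)\tilde u.$$

For $a\ge2$, induction gives $W_{j+1}\ge4W_j-W_0-1\ge W_j$. So $\mathsf WH\le2a\mathsf W\le a^2\mathsf W$, and Jensen's inequality gives $\|Hf\|_k\le a\|f\|_k$. Centering removes the constant $\pi(f1_{\mathcal X_0})$. Thus (1) holds for $\bar P$, with $G$ induced by $(P+H)/2$.

A pair from $\bar P$ is a pair from $P$ whose entries are swapped with probability $1/2$. The total variation bound of App. B.2 therefore still applies.

Both $P$ and $P^*$ preserve functions that are odd in the sign, and on such functions $\bar P=(P+H)/2$. Only $t$ consecutive descents under $P$ lead from the top to level $0$ in $t$ steps. Hence (13) is multiplied by $2^{-t}$, and the risk is at least

$$c(\rho/2)^tt^{-3/2}\ge cn^{-\kappa'}\log^{-3/2}n.$$

**Part 3.** Since $t\le C\log n$, $\varepsilon_{n,t}\ge\rho n^{-\kappa}$ and $p_i\ge L^{-2}$, all the numbers (7) are at least $n^{-C}$. The nonzero eigenvalues of $\mathbf C$ are those of the compression of $SS^*$ to functions of mean zero, so they obey the same bound. Therefore

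$$\mathbf T\mathbf T^*\preceq a^2\mathbf C^2\preceq a^2n^{C(\alpha-1)}\mathbf C^{1+\alpha}.$$

The last coefficient is at most $(a')^2$ whenever $(\alpha-1)\log n\le c':=2\log(a'/a)/C$. ∎
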